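\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\usf}{u_{\mathrm{sf}}}
\newcommand{\uss}{u_{\mathrm{ss}}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{\LARGE\bf A Short Proof of the Converse Theorem\\
  for Control Barrier Functions}
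\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Control barrier functions (CBFs) are a standard certificate of
  safety for nonlinear control systems, so it is natural to ask whether
  a safe set always has one. Mestres and Cort\'es answered this under
  any one of four additional hypotheses and left the general case open.
  We give a short, elementary proof that needs none of the four.
  Suppose that a set is described by a continuously differentiable
  function $h$ and is forward invariant for a locally Lipschitz system
  under a locally Lipschitz controller. We show that $h$ times a
  suitable positive radial weight is a CBF, and that the given
  controller satisfies the CBF inequality on the set. If zero is a
  regular value of $h$, it remains one after weighting. As a
  consequence, safe stabilizability on such a set implies the existence
  of a compatible control Lyapunov function (CLF) and CBF pair.
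\end{abstract}

\section{Introduction}

Many specifications in robotics, transportation, and power systems ask
that the state never leave a prescribed set. Control barrier functions
(CBFs)~\cite{WA,AXGT,ACE} express this requirement as an inequality on
the input at each state. A converse theorem says that nothing is lost by
doing so: if the set can be kept invariant, then a CBF exists. This is
well understood for compact sets. For unbounded sets, the function that
describes the set may fail to be a CBF, and another one has to be found.
This paper shows that it is enough to multiply it by a weight that
decays quickly.

\subsubsection*{Literature Review}

Ames et al.~\cite[Proposition~3]{AXGT}, \cite[Theorem~3]{ACE} show that
a function describing a compact safe set, with zero as a regular value,
is itself a CBF. Konda, Ames, and Coogan~\cite{KAC} examine the role of
the regularity assumption. Other converse results assume robust
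safety~\cite{SR,JL} or enlarge the class of certificates. The barrier
functions of~\cite{MS} depend on time, while the extended CBFs
of~\cite{MC} and the optimal-decay barrier functions of~\cite{OCMA} have
a decay rate that depends on the state. Lyu et al.~\cite{LXHX} give
necessary and sufficient conditions for the existence of a zeroing
barrier function. We have consulted only their abstract and make no
detailed comparison. For joint safety and stability on compact sets,
\cite{QFL} relates strictly compatible CLF-CBF pairs to a single
Lyapunov function.

The closest work is that of Mestres and Cort\'es~\cite{MC}. Their main
result, \cite[Theorem~IV.3]{MC}, provides a standard CBF for a possibly
unbounded safe set under any one of four hypotheses, each treated
separately. The longest case builds a Hamilton--Jacobi value function as
in~\cite{CLS}, invokes Rademacher's theorem, and then smooths twice
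following~\cite{LSW}. Another case multiplies the describing function by
a weight, under growth conditions on the data. They ask whether a more
general result holds, and give an example that their theorem does not
cover. We know of no other proof of their theorem.

Our argument borrows two ideas. Multiplication by a positive weight
appears in \cite[Example~IV.1 and Theorem~IV.3(iii)]{MC}, and is used
in~\cite{LPE} to modify a function that is already a CBF. Obtaining the
class $\Kc$ function from compactness goes back to~\cite{AXGT}. What we
add is that the weight can always be chosen so that the derivative along
the closed loop \emph{vanishes at infinity}, and that this is all the
compactness argument needs.

\subsubsection*{Statement of Contributions}

We consider locally Lipschitz systems and sets described by a
continuously differentiable function $h$ as in~\eqref{eq:candidate}
below. As in~\cite{MC}, the CBF inequality is required on the set itself.
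In this setting,
\begin{enumerate}
\item we prove that every safe set has a CBF of the form $wh$ with
  $w>0$. This contains \cite[Theorem~IV.3]{MC} and removes its four
  hypotheses. The proof has two short steps and uses only elementary
  calculus;
\item we show by the same proof that a CBF of the form $wh$ exists
  exactly when, at each boundary point, some input makes the derivative
  of $h$ nonnegative;
\item we deduce, using a classical converse Lyapunov theorem, that safe
  stabilizability implies the existence of a compatible CLF-CBF pair.
\end{enumerate}
Table~\ref{tab:summary} lists these results.

\begin{table}[t]
  \centering
  \caption{Results for a set described by $h$ as
    in~\eqref{eq:candidate}.}
  \label{tab:summary}
  \begin{tabular}{|c|c|c|}
    \hline
    \textbf{Result} & \textbf{Assumptions} & \textbf{Statement}\\
    \hline
    Thm~\ref{thm:main} & safety & $\exists$ CBF $wh$\\
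    \hline
    Prop~\ref{prop:pointwise} & boundary condition & $\exists$ CBF $wh$\\
    \hline
    Cor~\ref{cor:pair} & safe stabilization &
    $\exists$ compatible CLF-CBF pair\\
    \hline
  \end{tabular}
\end{table}

\section{Preliminaries}

This section fixes notation and recalls the definitions used
in~\cite{MC}.

\subsection{Notation}

The Euclidean norm is $\norm{\cdot}$, and $\Int(\Cc)$ and $\partial\Cc$
are the interior and boundary of $\Cc\subseteq\real^n$. For a $C^1$
function $h$ and a vector field $F$, we write $L_Fh=\nabla h^TF$. Zero is
a \emph{regular value} of $h$ if $\nabla h\neq0$ wherever $h=0$. We let
$\sat(t)=\max\{-1,\min\{1,t\}\}$. A function $\alpha:\real\to\real$ is of
\emph{extended class $\Kc_\infty$} if it is continuous and strictly
increasing, $\alpha(0)=0$, and $\alpha(r)\to\pm\infty$ as
$r\to\pm\infty$.

\subsection{Control Lyapunov and Barrier Functions}

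Let $f:\real^n\times\real^m\to\real^n$ be locally Lipschitz and consider
\begin{equation}\label{eq:system}
  \dot x=f(x,u).
\end{equation}
A set is \emph{forward invariant} for a vector field if every solution
starting in it stays in it for as long as the solution exists. We do not
assume forward completeness. A \emph{safe controller} for a closed set
$\Cc$ is a locally Lipschitz map $\usf:\real^n\to\real^m$ such that $\Cc$
is forward invariant for $\dot x=f(x,\usf(x))$. The set $\Cc$ is
\emph{safe} if it has a safe controller. The origin is \emph{safely
stabilizable} on $\Cc$ if some safe controller also makes it
asymptotically stable, with $\Cc$ inside the region of attraction.

A $C^1$ function $h:\real^n\to\real$ is a \emph{candidate CBF} of $\Cc$
if
\begin{equation}\label{eq:candidate}
  \Cc=\{h\ge0\},\quad \partial\Cc=\{h=0\},\quad \Int(\Cc)=\{h>0\}.
\end{equation}
If $w$ is positive and $C^1$, then $wh$ is again a candidate CBF, and
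\begin{equation}\label{eq:gradient}
  \nabla(wh)=w\nabla h\quad\text{on }\partial\Cc.
\end{equation}

\begin{definition}\longthmtitle{Control Barrier Function}\label{def:cbf}
  A candidate CBF $H$ of $\Cc$ is a \textbf{CBF} of $\Cc$ if, for some
  extended class $\Kc_\infty$ function $\alpha$, each $x\in\Cc$ has an
  input $u\in\real^m$ with
  \begin{equation}\label{eq:cbf}
    \nabla H(x)^Tf(x,u)\ge-\alpha(H(x)).
  \end{equation}
\end{definition}

Suppose zero is a regular value of $H$ and $F$ is locally Lipschitz.
Nagumo's theorem~\cite{MN}, \cite[Proposition~2]{KAC} says that $\Cc$ is
forward invariant for $F$ if $L_FH\ge0$ on $\partial\Cc$. In that case,
every locally Lipschitz controller satisfying~\eqref{eq:cbf} on $\Cc$ is
safe. This is why we keep track of regular values. Our proofs do not use
Nagumo's theorem.

\begin{definition}\longthmtitle{CLF and compatibility}
  Let $\Gamma$ be an open set containing the origin. A positive definite
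  $C^1$ function $V:\Gamma\to\real$ with compact sublevel sets is a
  \textbf{CLF} on $\Gamma$ if, for some positive definite $W$, each
  $x\in\Gamma\setminus\{0\}$ has an input $u$ with
  \begin{equation}\label{eq:clf}
    \nabla V(x)^Tf(x,u)\le-W(x).
  \end{equation}
  A CLF on $\Gamma\supseteq\Cc$ and a CBF of $\Cc$ are
  \textbf{compatible} on $\Cc$ if at each $x\in\Cc$ a single input
  satisfies both~\eqref{eq:cbf} and~\eqref{eq:clf}.
\end{definition}

\section{Problem Statement}

Our starting point is the following result.

\begin{theorem}\longthmtitle{Mestres and
    Cort\'es~\cite[Theorem~IV.3]{MC}}\label{thm:MC}
  Let $\Cc$ be safe for~\eqref{eq:system} and have a candidate CBF $h$.
  Then $\Cc$ has a CBF in each of these cases:
  \begin{enumerate}
  \item for some map $u_*$ and some extended class $\Kc_\infty$ function
    $\alpha$, one has $\nabla h(x)^Tf(x,u_*(x))\ge-\alpha(r)$ whenever
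    $0\le h(x)\le r$;
  \item under some safe controller, $h$ has a positive infimum along
    each forward trajectory starting in $\Int(\Cc)$;
  \item $f$ is $C^1$ and, for some $C^1$ safe controller with
    closed-loop field $F$, both $\norm{\nabla(\norm{F}^2)}^2$ and
    $\norm{\nabla h}^2$ are bounded on $\Cc$ by polynomials in
    $\norm{F}$;
  \item $\Cc$ is compact.
  \end{enumerate}
\end{theorem}

For a set $\Cc$ with a candidate CBF, we ask two questions.
\begin{itemize}
\item[(P1)] Does one elementary construction prove
  Theorem~\ref{thm:MC} in all cases, and does it work without (i)--(iv)?
\item[(P2)] Is safe stabilizability alone enough for a compatible
  CLF-CBF pair to exist?
\end{itemize}
The next two sections answer both affirmatively.

\section{Converse Results for Safety}

This section treats (P1). In \cite[Example~IV.1]{MC}, a candidate fails
to be a CBF because its derivative along the dynamics is unbounded below
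on a level set. We begin with an example showing that a bounded
derivative is still not enough.

\begin{example}\longthmtitle{A bounded derivative does not
    suffice}\label{ex:bounded}
  Take the field $F(x,y)=(-\sin(xy),\cos(xy))$, with no input, and
  $h(x,y)=x$. The half-plane $\Cc$ is safe because its boundary is a
  trajectory. Moreover, $|L_Fh|\le1$. At the point $(r,\pi/(2r))$,
  however, $h=r$ and $L_Fh=-1$. So~\eqref{eq:cbf} for $h$ would force
  $\alpha(r)\ge1$ for all $r>0$, contradicting continuity at zero.
  \demo
\end{example}

The obstruction is a sequence escaping to infinity along which $h$ tends
to zero while $L_Fh$ stays below a negative constant. No such sequence
exists if the derivative vanishes at infinity.

\subsection{Converse Theorem for CBFs}

The next result implies Theorem~\ref{thm:MC}, since it reaches the same
conclusion without assuming any of (i)--(iv).

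\begin{theorem}\longthmtitle{Converse CBF result by
    weighting}\label{thm:main}
  Let $h$ be a candidate CBF of $\Cc$ and let $\usf$ be a safe
  controller for $\Cc$. Then there is a positive $C^1$ function $w$ on
  $\real^n$ such that $H=wh$ is a CBF of $\Cc$, with~\eqref{eq:cbf}
  satisfied by $u=\usf(x)$ at every $x\in\Cc$. If zero is a regular
  value of $h$, then it is a regular value of $H$.
\end{theorem}

\begin{proof}
  Let $F(x)=f(x,\usf(x))$.

  \underline{First step: choice of the weight.} For $s\ge0$, set
  \[
    M(s)=1+\max_{\norm{x}^2\le s}
    \big(|L_Fh(x)|+2|h(x)\,x^TF(x)|\big).
  \]
  The function $M$ is nondecreasing. It is continuous because the
  maximized expression is uniformly continuous on bounded sets. Hence
  \[
    \rho(s)=\int_s^\infty\frac{e^{-t}}{M(t)}\,dt
  \]
  is $C^1$ on $[0,\infty)$, and
  $0<\rho(s)\le e^{-s}/M(s)=|\rho'(s)|$. Let $w(x)=\rho(\norm{x}^2)$.
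  Then $H=wh$ is a candidate CBF, and the claim on regular values
  follows from~\eqref{eq:gradient}. By the product rule,
  \[
    L_FH(x)=\rho(\norm{x}^2)L_Fh(x)+2\rho'(\norm{x}^2)h(x)\,x^TF(x),
  \]
  so the definition of $M$ gives
  \begin{equation}\label{eq:decay}
    |L_FH(x)|\le e^{-\norm{x}^2}\quad\text{for all }x\in\real^n.
  \end{equation}

  \underline{Second step: choice of $\alpha$.} Along a solution of
  $\dot x=F(x)$ starting on $\partial\Cc$, the function $H$ starts at
  zero and stays nonnegative. Thus $L_FH\ge0$ on $\partial\Cc$. For each
  integer $j\ge1$, the set
  \[
    A_j=\{x\in\Cc: L_FH(x)\le-2^{-j}\}
  \]
  therefore lies in $\Int(\Cc)$, where $H>0$. It is closed, and it is
  bounded by~\eqref{eq:decay}. So there is $r_j>0$ with $H\ge r_j$ on
  $A_j$ (take $r_j=1$ if $A_j$ is empty). Define
  \[
    \alpha(r)=r+\sum_{j=1}^\infty2^{1-j}\sat(r/r_j).
  \]
  The series converges uniformly and its terms are continuous, odd, and
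  nondecreasing, so $\alpha$ is of extended class $\Kc_\infty$.

  Let $x\in\Cc$. If $L_FH(x)\ge0$, then~\eqref{eq:cbf} holds with
  $u=\usf(x)$ because $\alpha(H(x))\ge0$. Otherwise,
  by~\eqref{eq:decay}, there is $j\ge1$ with
  $2^{-j}\le-L_FH(x)\le2^{1-j}$. Then $x\in A_j$, so $H(x)\ge r_j$ and
  \[
    \alpha(H(x))\ge2^{1-j}\ge-L_FH(x).\qedhere
  \]
\end{proof}

This completes the answer to (P1). The rest of the paper contains
comments and consequences, none of which is needed for the proof above.

\begin{remark}\longthmtitle{Comparison with the earlier proof}
  The argument above needs no value function, nonsmooth analysis, or
  smoothing, and it looks at trajectories only at their initial time.
  It also avoids two steps of~\cite{MC} that can fail.

  In case (ii), the proof in~\cite{MC} takes the value function
  $x(0)\mapsto\inf_{t\ge0}h(x(t))$ to be locally Lipschitz. For
  $\dot x=x-x^3$ and $h(x)=x+2$, hypothesis (ii) holds, but this
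  function equals $1$ on $(-1,0)$ and $2$ at the origin.

  In case (iii), it uses the weight $e^{-\norm{F}^2}$ to make the
  derivative bounded. Example~\ref{ex:bounded} satisfies (iii) with
  $\norm{F}\equiv1$, and the construction returns $xe^{-1-x}$. At
  $(r,\pi/(2r))$, as $r\to0^+$, this function tends to $0$ while its
  derivative along $F$ tends to $-1/e$, so no continuous $\alpha$
  works for it. Theorem~\ref{thm:main} shows that the conclusion of
  Theorem~\ref{thm:MC} is nevertheless correct in both cases. \demo
\end{remark}

\begin{remark}\longthmtitle{Role of the regular
    value}\label{rem:regular}
  Definition~\ref{def:cbf} allows the gradient to vanish on
  $\partial\Cc$, as it does for the CBF built in~\cite{MC} for case
  (ii). The bare existence of a CBF then follows from our first step
  alone, since~\eqref{eq:decay} shows that $G=H^3$ satisfies
  $L_FG\ge-3G^{2/3}$ on $\Cc$. But that step does not use safety, so
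  $G$ certifies nothing; compare \cite[Examples~1 and~4]{KAC}. The
  second step is what produces a certificate. Together with Nagumo's
  theorem, it shows the following when zero is a regular value of $h$:
  a locally Lipschitz controller is safe if and only if it
  satisfies~\eqref{eq:cbf} on $\Cc$ for some $\alpha$ and some $H=wh$
  with $w$ positive and $C^1$. \demo
\end{remark}

\begin{remark}\longthmtitle{Smoothness}
  The first step is unchanged if $M$ is replaced by its smooth
  nondecreasing majorant $\int_0^1M(s+t)\eta(t)\,dt$, where $\eta\ge0$
  is smooth, is supported in $[0,1]$, and has integral one. Then $w$ is
  $C^\infty$ and $H$ is as smooth as $h$. Furthermore, every closed
  subset of $\real^n$ is the zero set of a nonnegative $C^\infty$
  function \cite[Theorem~2.29]{JML}. If $\psi_+$ and $\psi_-$ are such
  functions for $\real^n\setminus\Int(\Cc)$ and $\Cc$, then
  $\psi_+-\psi_-$ is a candidate CBF. Starting from it gives a
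  $C^\infty$ CBF, which recovers the smoothness obtained in~\cite{MC}
  in case (ii). As there, its gradient vanishes on $\partial\Cc$. We do
  not claim that $\alpha$ is smooth, or that these CBFs are minimal in
  the sense of~\cite{KAC}. Neither property is part of
  Theorem~\ref{thm:MC}. \demo
\end{remark}

We next treat the example left uncovered in~\cite{MC}. It also shows
that $\alpha$ in Theorem~\ref{thm:main} cannot always be locally
Lipschitz.

\begin{example}\longthmtitle{\cite[Example~IV.10]{MC}
    revisited}\label{ex:open}
  Let $\dot x=F(x)=e^x\sin x$ and $h(x)=e^x\sin x$. The set $\Cc$ is
  safe because its boundary consists of equilibria. For
  $H(x)=e^{-x^2}h(x)$,
  \[
    L_FH(x)=e^{2x-x^2}\sin x\,\big((1-2x)\sin x+\cos x\big).
  \]
  The last factor is at most $2e^{|x|}$ in absolute value, and
  $0\le\sin x\le\sqrt{\sin x}$ on $\Cc$. Hence, on $\Cc$,
  \[
    |L_FH(x)|\le2e^{(5|x|-x^2)/2}\sqrt{H(x)}\le2e^{25/8}\sqrt{H(x)}.
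  \]
  So $H$ is a CBF, and zero is a regular value of it.

  Now suppose some CBF $G$ of $\Cc$ had $\alpha(r)\le\lambda r$ for
  small $r\ge0$. Choose an odd multiple $p$ of $\pi$ with
  $e^p>\lambda+1$. Since $F'(p)=-e^p$, a solution starting slightly to
  the left of $p$ stays in $\Int(\Cc)$ and satisfies
  $p-x(t)=O(e^{-(\lambda+1)t})$. As $G$ is $C^1$ and $G(p)=0$, also
  $G(x(t))=O(e^{-(\lambda+1)t})$. But~\eqref{eq:cbf} gives
  $G(x(t))\ge G(x(0))e^{-\lambda t}$ with $G(x(0))>0$, a contradiction.
  \demo
\end{example}

\subsection{Pointwise Boundary Condition}

The same two steps identify exactly which candidates can be turned into
a CBF by a weight, with no reference to a controller.

\begin{proposition}\longthmtitle{Existence of a
    weight}\label{prop:pointwise}
  Let $h$ be a candidate CBF of $\Cc$. There is a positive $C^1$
  function $w$ such that $wh$ is a CBF of $\Cc$ if and only if each
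  $x\in\partial\Cc$ has an input $u$ with $\nabla h(x)^Tf(x,u)\ge0$.
\end{proposition}

\begin{proof}
  Necessity follows from~\eqref{eq:gradient}. For sufficiency, apply the
  first step of the proof of Theorem~\ref{thm:main} to $F=f(\cdot,0)$,
  and set
  \[
    g(x)=\sup_{u\in\real^m}\nabla H(x)^Tf(x,u)\in(-\infty,\infty].
  \]
  As a supremum of continuous functions, $g$ has closed sublevel sets.
  Also $g(x)\ge-e^{-\norm{x}^2}$ by~\eqref{eq:decay}, and $g\ge0$ on
  $\partial\Cc$ by~\eqref{eq:gradient}. These are the only properties of
  $L_FH$ used in the second step, which therefore gives $\alpha$ with
  $g\ge-\alpha(H)$ on $\Cc$. On $\Int(\Cc)$ we then have
  $g>-2\alpha(H)$, so some input satisfies~\eqref{eq:cbf} with $2\alpha$
  in place of $\alpha$. On $\partial\Cc$, the hypothesis supplies such
  an input.
\end{proof}

\section{Converse Results for Joint Safety and Stability}

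We turn to (P2). Theorem~\ref{thm:main} applies to any prescribed safe
controller, and in particular to one that also stabilizes.

\begin{corollary}\longthmtitle{Compatible pairs from safe
    stabilization}\label{cor:pair}
  Suppose that $\Cc$ has a candidate CBF and that the origin is safely
  stabilizable on $\Cc$. Then there is a compatible CLF-CBF pair on
  $\Cc$.
\end{corollary}

\begin{proof}
  Let $\uss$ be a safe stabilizing controller, $F(x)=f(x,\uss(x))$, and
  $\Gamma\supseteq\Cc$ the region of attraction. We use the converse
  Lyapunov theorem \cite[Theorem~4.17 and Lemma~8.1]{HK}: if the origin
  is asymptotically stable for a locally Lipschitz field $F$, then
  $\Gamma$ is open, and there are positive definite functions $V$ and
  $W$ on $\Gamma$ such that $V$ is smooth with compact sublevel sets,
  $W$ is continuous, and $L_FV\le-W$. Let $H$ be given by
  Theorem~\ref{thm:main} with $\usf=\uss$. At each $x\in\Cc$, the input
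  $\uss(x)$ satisfies both~\eqref{eq:cbf} and~\eqref{eq:clf}.
\end{proof}

This is \cite[Theorem~V.3(ii)]{MC} without its additional hypotheses. It
also gives item (iii) of that theorem, which allows the bound
in~\eqref{eq:cbf} to depend on $\norm{x}$: replace $\alpha(H(x))$ by
$(1+\norm{x})\alpha(H(x))$.

\begin{remark}\longthmtitle{Control Lyapunov-barrier functions}
  Item (i) of \cite[Theorem~V.3]{MC} is a separate statement, which we
  do not prove and which needs a further hypothesis. For compact $\Cc$
  and proper $h$ (which we read as $|h|\to\infty$ at infinity), it
  assumes one controller that points strictly inward on $\partial\Cc$
  and another that stabilizes the origin with $\Cc$ in the region of
  attraction. It concludes that a control Lyapunov-barrier function
  exists. By \cite[Definition~II.8]{MC}, such a function is $C^1$,
  vanishes on $\partial\Cc$, and has no critical point in
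  $\Cc\setminus\{0\}$. Take $\dot x=u$ and $h(x)=(1-x^2)(x-2)(x-3)$, so
  that $\Cc=[-1,1]\cup[2,3]$. The controllers $u=h'(x)$ and $u=-x$ meet
  the hypotheses, but Rolle's theorem on $[2,3]$ rules out the
  conclusion. \demo
\end{remark}

\section{Conclusions}

We have shown that any candidate CBF of a safe set becomes a CBF after
multiplication by a suitable positive radial weight. The weight makes
the derivative along the closed loop vanish at infinity, after which an
unbounded set can be handled like a compact one. This gives a short
proof of the converse theorem of Mestres and Cort\'es, removes its four
hypotheses, and yields compatible CLF-CBF pairs under safe
stabilizability. In view of Example~\ref{ex:open}, a natural next
question is which unbounded safe sets have a CBF with a linear $\alpha$.

\begin{thebibliography}{99}

\bibitem{WA}
P.~Wieland and F.~Allg\"ower, ``Constructive safety using control barrier
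functions,'' \emph{IFAC Proceedings Volumes}, vol.~40, no.~12,
pp.~462--467, 2007.

\bibitem{AXGT}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, pp.~3861--3876,
2017.

\bibitem{ACE}
A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and
P.~Tabuada, ``Control barrier functions: theory and applications,'' in
\emph{European Control Conference}, 2019, pp.~3420--3431.

\bibitem{KAC}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: minimal
control barrier functions from scalar comparison systems,'' \emph{IEEE
Control Systems Letters}, vol.~5, no.~2, pp.~523--528, 2021. Numbering
follows arXiv:1908.09323.

\bibitem{SR}
S.~Ratschan, ``Converse theorems for safety and barrier certificates,''
\emph{IEEE Trans. Automatic Control}, vol.~63, no.~8, pp.~2628--2632,
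2018.

\bibitem{JL}
J.~Liu, ``Converse barrier functions via Lyapunov functions,''
\emph{IEEE Trans. Automatic Control}, vol.~67, no.~1, pp.~497--503, 2022.

\bibitem{MS}
M.~Maghenem and R.~G. Sanfelice, ``On the converse safety problem for
differential inclusions: solutions, regularity, and time-varying barrier
functions,'' \emph{IEEE Trans. Automatic Control}, vol.~68, no.~1,
pp.~172--187, 2023.

\bibitem{MC}
P.~Mestres and J.~Cort\'es, ``Converse theorems for certificates of
safety and stability,'' arXiv:2406.14823, 2024. Numbering follows the
revised version.

\bibitem{OCMA}
P.~Ong, M.~H. Cohen, T.~G. Molnar, and A.~D. Ames, ``On the properties of
optimal-decay control barrier functions,'' arXiv:2507.12717, 2025.

\bibitem{LXHX}
Z.~Lyu, X.~Xu, Y.~Hong, and L.~Xie, ``On converse zeroing barrier
functions,'' author manuscript,
\url{https://xu.me.wisc.edu/wp-content/uploads/sites/1196/2024/12/23-1313_04_MS.pdf}.

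\bibitem{QFL}
T.~Quartz, M.~Fitzsimmons, and J.~Liu, ``A converse control Lyapunov
theorem for joint safety and stability,'' arXiv:2509.12182, 2025.

\bibitem{CLS}
J.~J. Choi, D.~Lee, K.~Sreenath, C.~J. Tomlin, and S.~L. Herbert,
``Robust control barrier-value functions for safety-critical control,''
in \emph{IEEE Conf. on Decision and Control}, 2021, pp.~6814--6821.

\bibitem{LSW}
Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse Lyapunov theorem
for robust stability,'' \emph{SIAM J. Control and Optimization}, vol.~34,
no.~1, pp.~124--160, 1996.

\bibitem{LPE}
R.~Lin, F.~Pasqualetti, and M.~Egerstedt, ``On the degree of safety:
beyond safe or unsafe with control barrier functions,''
arXiv:2609.03319, 2026.

\bibitem{MN}
M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher
Differentialgleichungen,'' \emph{Proc. Physico-Mathematical Society of
Japan}, vol.~24, pp.~551--559, 1942.

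\bibitem{JML}
J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd~ed. Springer,
2013.

\bibitem{HK}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
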